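# A short common proof of the cubic semilocal convergence of two variants of Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Bai and Liu proved Kantorovich-type theorems for two variants of Newton's method, applied to a real function with a Lipschitz derivative. They treat the two-step method with a frozen derivative when the Kantorovich constant satisfies $\alpha<6\sqrt2-8$, and the Newton–Secant method when $\alpha<\frac12$. We derive both theorems, with the same constants, from one lemma on a single step $z\mapsto z-f(z)/A$. As usual, the domain is assumed to contain the closed convergence ball.

*Keywords:* Newton's method; Newton–Secant method; Kantorovich-type theorem; Cubic semilocal convergence

## 1. Introduction

Let $f$ be a differentiable real function on an open interval $D$. The standard way to approximate a solution of

$$f(x)=0 \tag{1.1}$$

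is to pass from an approximation $x_n$ to its Newton point

$$y_n=x_n-\frac{f(x_n)}{f'(x_n)}. \tag{1.2}$$

The extra value $f(y_n)$ raises the order from two to three in the following variants (see [11]):

$$x_{n+1}=x_n-\frac{f(x_n)+f(y_n)}{f'(x_n)}, \tag{1.3}$$

$$x_{n+1}=x_n-\frac{f(x_n)^2}{(f(x_n)-f(y_n))f'(x_n)}. \tag{1.4}$$

Write $f[a,b]=(f(b)-f(a))/(b-a)$ and $f[a,a]=f'(a)$. Both variants then have the form

$$x_{n+1}=y_n-\frac{f(y_n)}{A_n},\qquad A_n=\begin{cases}f'(x_n)&\text{for (1.3)},\\ f[x_n,y_n]&\text{for (1.4)}.\end{cases} \tag{1.5}$$

For (1.4) this follows from $f[x_n,y_n]=f'(x_n)(f(x_n)-f(y_n))/f(x_n)$. If $f(x_n)=0$, we read (1.4) as (1.5), so that $x_{n+1}=x_n$.

Zheng, Bai and Liu [12] proved the cubic semilocal convergence of (1.3) and (1.4) by two separate arguments. Each has one induction for a majorant sequence and another, with at least six assertions, for the iterates. For (1.4) they also use Cauchy's mean value theorem and two sign cases. Scheme (1.3) has been studied in Banach spaces in [5,6,10]. The proof in [5], which allows more general Lipschitz conditions, again uses a scalar induction, an invertibility lemma and a five-part induction.

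Our proof draws on several classical ideas.

- Hypotheses that reproduce themselves at each iterate go back to Kantorovich [4]. For majorant sequences see [7].
- The quotient of the distances to the two roots of the majorant gives the sharp bounds for Newton's method [3,8]. It is also used in [12].
- Steps with an approximate derivative were analysed by Dennis [1]. Potra [9] gave a common theory for slopes that are divided differences at earlier iterates, as they are in (1.5).
- The closest short proof is that of Ferreira and Svaiter [2], which treats Newton's method by invariant regions.

The older works among these are credited from recollection. Our comparison of proofs is with [2,5,12], and no result of any cited work is used below.

The simplification is to measure the quality of a slope by one number, its *lag*. One short calculation then covers the Newton, frozen and secant steps. It shows at once that the step is defined, that the hypotheses are reproduced, and how much the error bound shrinks. Neither an invertibility lemma nor a separate study of the majorant sequences is needed.

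Throughout, $x_0\in D$, and $K,\beta,\eta$ are positive constants with $\alpha=K\beta\eta\le\frac12$ and

$$|f'(x_0)^{-1}|\le\beta,\qquad |f(x_0)|\le\frac\eta\beta,\qquad |f'(a)-f'(b)|\le K|a-b|\quad(a,b\in D). \tag{1.6}$$

The majorant function and its roots are

$$h(t)=\frac K2t^2-\frac t\beta+\frac\eta\beta,\qquad t^*=\frac{1-\sqrt{1-2\alpha}}{\alpha}\eta,\qquad t^{**}=\frac{1+\sqrt{1-2\alpha}}{\alpha}\eta. \tag{1.7}$$

When the scheme under discussion is applied to $h$ from $t_0=0$, we write $t_n,s_n$ in place of $x_n,y_n$. We put $S(x_0,t^*)=(x_0-t^*,x_0+t^*)$ and assume that

$$\overline{S(x_0,t^*)}\subset D. \tag{1.8}$$

This assumption is tacit in [12], and Example 4.2 shows that it cannot be omitted.

**Lemma 1.1.** *There is no loss of generality in taking $K=2$. In that case $h(t)=(t^*-t)(t^{**}-t)$, and*

$$|f(x_0)|\le t^*t^{**},\qquad |f'(x_0)|\ge t^*+t^{**}, \tag{1.9}$$

$$|f'(a)-f'(b)|\le2|a-b|,\qquad |f[a,b]-f'(a)|\le|a-b|\quad(a,b\in D). \tag{1.10}$$

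**Proof.** Multiplying $f$ and $h$ by $2/K$ replaces $(K,\beta,\eta)$ by $(2,K\beta/2,\eta)$. It does not change $\alpha,t^*,t^{**}$ or any iterate. Now (1.9) restates $|f(x_0)|\le h(0)$ and $|f'(x_0)|\ge-h'(0)$. The last inequality follows from $f[a,b]=\int_0^1f'(a+\tau(b-a))\,d\tau$. □

All proofs below take $K=2$. Section 2 contains the common argument and the theorem for (1.3), and Section 3 contains the theorem for (1.4). The two theorems are numbered as in [12].

## 2. Cubic semilocal convergence of (1.3)

Let $0<u\le v$. Guided by (1.9), we say that a point $z$ *has radii* $(u,v)$ if

$$[z-u,z+u]\subset D,\qquad |f(z)|\le uv,\qquad |f'(z)|\ge u+v.$$

Given such a point and radii, a number $A$ is a *slope of lag* $\varepsilon\ge0$ at $z$ if

$$|A-f'(z)|\le\varepsilon,\qquad |A|\ge u+v+\varepsilon.$$

In particular, $f'(z)$ has lag $0$.

**Lemma 2.1.** *Assume (1.10). Let $z$ have radii $(u,v)$, let $A$ be a slope of lag $\varepsilon$ at $z$, and put*

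$$w=z-\frac{f(z)}A,\qquad \delta=\frac{uv}{u+v+\varepsilon}.$$

*Then $|w-z|\le\delta<u$, the point $w$ has radii $(u-\delta,v-\delta)$, and*

$$\frac{u-\delta}{v-\delta}=\frac uv\cdot\frac{u+\varepsilon}{v+\varepsilon}. \tag{2.1}$$

*At $w$, the slope $f'(z)$ has lag $2\delta$ and the slope $f[z,w]$ has lag $\delta$.*

**Proof.** The definitions give $|w-z|\le\delta<u$. Hence the interval of radius $u-\delta$ about $w$ lies in $[z-u,z+u]$, and $|f'(w)|\ge u+v-2\delta$. Since $f(w)=(f[z,w]-A)(w-z)$, (1.10) gives

$$|f(w)|\le(\delta+\varepsilon)\delta=(u-\delta)(v-\delta),$$

where the equality is the definition of $\delta$ rearranged. So $w$ has the stated radii. Formula (2.1) follows from $u-\delta=u(u+\varepsilon)/(u+v+\varepsilon)$ and its analogue for $v$.

Finally, by (1.10), the numbers $f'(z)$ and $f[z,w]$ lie within $2\delta$ and $\delta$ of $f'(w)$, respectively. Their moduli are at least $u+v$ and $u+v-\delta$, which exceed the sum of the new radii by $2\delta$ and $\delta$. □

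**Lemma 2.2.** *Assume (1.6), (1.8) and $\alpha\le\frac12$. For either scheme, the iterates $x_n$ are defined, lie in $S(x_0,t^*)$, and converge to the only root $x^*$ of $f$ in $\overline{S(x_0,t^*)}$. Moreover $|x^*-x_n|\le t^*-t_n$, and the quotients $q_n=(t^*-t_n)/(t^{**}-t_n)$ are positive and satisfy*

$$q_{n+1}<2q_n^3\quad\text{for (1.3)},\qquad q_{n+1}=q_n^3\quad\text{for (1.4)}. \tag{2.2}$$

**Proof.** We show by induction that $x_n$ has radii $(u_n,v_n)=(t^*-t_n,\,t^{**}-t_n)$. For $n=0$ this is (1.8) and (1.9). Suppose it holds for $n$, and write $u,v$ for $u_n,v_n$.

Apply Lemma 2.1 at $x_n$ with the slope $f'(x_n)$ of lag $0$. It shows that $y_n$ has radii $(u-\sigma,v-\sigma)$, where

$$\sigma=\frac{uv}{u+v}=-\frac{h(t_n)}{h'(t_n)}=s_n-t_n.$$

It also shows that $A_n$ has lag $\varepsilon$ at $y_n$, where $\varepsilon=2\sigma$ for (1.3) and $\varepsilon=\sigma$ for (1.4).

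Apply the lemma again, at $y_n$ with the slope $A_n$. This time

$$\delta=\frac{(u-\sigma)(v-\sigma)}{u+v-2\sigma+\varepsilon}=t_{n+1}-s_n,$$

because the numerator is $h(s_n)$, and the denominator is $-h'(t_n)$ for (1.3) and $-h[t_n,s_n]$ for (1.4). Thus $x_{n+1}$ has radii $(u_{n+1},v_{n+1})$, which completes the induction. The two applications also give

$$|x_{n+1}-x_n|\le u_n-u_{n+1},\qquad q_{n+1}=q_n^2\cdot\frac{u-\sigma+\varepsilon}{v-\sigma+\varepsilon}.$$

The last factor is $(u+\sigma)/(v+\sigma)<2u/v$ for (1.3), and it is $u/v$ for (1.4). This proves (2.2).

The intervals $[x_n-u_n,x_n+u_n]$ are nested, so $x_n\in S(x_0,t^*)$. Since $\sigma\ge u/2$, we have $u_{n+1}\le u_n/2$. The intervals therefore shrink to a point $x^*$ with $|x^*-x_n|\le u_n$, and $|f(x_n)|\le u_nt^{**}\to0$ gives $f(x^*)=0$. Uniqueness follows from Rolle's theorem, because $|f'(x)|\ge t^*+t^{**}-2|x-x_0|>0$ on $S(x_0,t^*)$. □

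**Theorem 2.1.** *Assume (1.6), (1.8) and $\alpha<6\sqrt2-8$. The iterates of (1.3) are defined, lie in $S(x_0,t^*)$, and converge cubically to the only root $x^*$ of $f$ in $\overline{S(x_0,t^*)}$, with*

$$|x^*-x_n|\le t^*-t_n\le\frac{\lambda^{3^n}}{\sqrt2-\lambda^{3^n}}(t^{**}-t^*),\qquad \lambda=\sqrt2\,\frac{1-\sqrt{1-2\alpha}}{1+\sqrt{1-2\alpha}}\in(0,1). \tag{2.3}$$

*The second inequality is strict for $n\ge1$.*

**Proof.** We have $\lambda=\sqrt2\,q_0$. The quantity $\alpha=2q_0/(1+q_0)^2$ increases with $q_0\in(0,1]$ and equals $6\sqrt2-8$ at $q_0=1/\sqrt2$, so $\lambda<1$. By (2.2), $\sqrt2\,q_{n+1}<(\sqrt2\,q_n)^3$. Hence $q_n\le\lambda^{3^n}/\sqrt2$, strictly for $n\ge1$. Now use Lemma 2.2 and the identity

$$t^*-t_n=\frac{q_n}{1-q_n}(t^{**}-t^*).\qquad\square \tag{2.4}$$

In [12] the second inequality of (2.3) is printed as strict without restriction on $n$. At $n=0$, however, both of its sides equal $t^*$.

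## 3. Cubic semilocal convergence of (1.4)

**Theorem 3.1.** *Assume (1.6), (1.8) and $\alpha<\frac12$. The iterates of (1.4) are defined, lie in $S(x_0,t^*)$, and converge cubically to the only root $x^*$ of $f$ in $\overline{S(x_0,t^*)}$, with*

$$|x^*-x_n|\le t^*-t_n=\frac{\lambda^{3^n}}{1-\lambda^{3^n}}(t^{**}-t^*),\qquad \lambda=\frac{1-\sqrt{1-2\alpha}}{1+\sqrt{1-2\alpha}}\in(0,1). \tag{3.1}$$

**Proof.** Here $\lambda=q_0$, so (2.2) gives $q_n=\lambda^{3^n}$. Apply Lemma 2.2 and (2.4). □

**Remark.** As in [12], cubic convergence is expressed above by the bounds (2.3) and (3.1). It also holds in the stronger step-by-step sense. Under (1.6), (1.8) and $\alpha<\frac12$, the errors $e_n=|x^*-x_n|$ of either scheme satisfy

$$e_{n+1}\le\frac{3e_n^3}{d^2},\qquad d=t^{**}-t^*. \tag{3.2}$$

Indeed, a step $w=z-f(z)/A$ obeys $x^*-w=(x^*-z)(A-f[z,x^*])/A$. The Newton step thus gives

$$|x^*-y_n|\le\frac{e_n^2}{u_n+v_n}\le\min\left\{\frac{e_n^2}{d},\frac{e_n}{2}\right\}.$$

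So $x_n,y_n,x^*$ lie in an interval of length at most $3e_n/2$. Both $A_n$ and $f[y_n,x^*]$ are values of $f'$ on that interval, and hence differ by at most $3e_n$. Since $|A_n|>d$, the second step gives (3.2).

## 4. Numerical examples

**Example 4.1.** Take $f(x)=(1-x)(2-x)$ on $D=\mathbb R$, with $x_0=0$, $K=2$, $\beta=\frac13$ and $\eta=\frac23$. Then $\alpha=\frac49$, $t^*=1$ and $t^{**}=2$. Since $f=h$, the bound $|x^*-x_n|\le t^*-t_n$ is attained for every $n$ by both schemes. Table 1 lists the first values.

Table 1. Exact errors and bounds for $f(x)=(1-x)(2-x)$ with $x_0=0$

| $n$ | Error of (1.3) | Bound (2.3) | Error of (1.4) | Bound (3.1) |
|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 |
| 1 | 5/27 | 1/3 | 1/7 | 1/7 |
| 2 | 2875/455877 | 1/31 | 1/511 | 1/511 |

**Example 4.2.** Restrict the same function to $D=(-1,\frac12)$. Condition (1.6) still holds with $\alpha=\frac49$. But $f$ has no root in $D$, and $y_0=\frac23$ lies outside $D$. An assumption such as (1.8) is therefore needed in both theorems.

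## 5. Conclusions

A step with a slope of lag $\varepsilon$ preserves the form of the conditions $|f|\le uv$ and $|f'|\ge u+v$, and it multiplies $u/v$ by $(u+\varepsilon)/(v+\varepsilon)$. Both theorems of [12] follow by using this fact twice in each iteration. The two methods differ only in the lag of the second slope. The frozen derivative has twice the lag of the secant slope, and this is the source of the factor $\sqrt2$ in (2.3).
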